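\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\lawX}{\mathcal{L}(\mathbf{X})}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of identifiability for structural equation models\\
with equal error variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear Gaussian structural equation models whose noise variables
share one unknown variance. Peters and B\"uhlmann showed that the joint
distribution of such a model determines its directed acyclic graph and its
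coefficients. The simplest proofs we know of recognize a source or a sink from
the covariance matrix, show that removing it leaves a model of the same kind,
and recover the coefficients of the removed edges. In this work, we give a proof
that needs none of these steps. We realize two candidate models on the same
random vector, and a single sum-of-squares identity shows that their noise
variables coincide. The argument uses no lemmata, no conditioning and no
inverse covariance matrix. It also carries over to nonlinear models with
identically distributed noise that need not have any moments.
\end{abstract}

\section{Introduction}

\subsection{Linear structural equation models}

Let $\G$ be a directed acyclic graph on $\{1,\ldots,p\}$, and write $\PA_j$ for
the set of parents of node $j$. A linear structural equation model with graph
$\G$ defines a random vector $\X=(X_1,\ldots,X_p)^T$ through
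\begin{equation}\label{eq:sem}
X_j=\sum_{k\in\PA_j}\beta_{jk}X_k+N_j\qquad(j=1,\ldots,p),
\end{equation}
with independent noise variables $N_1,\ldots,N_p$. If the noise is Gaussian and
its variances are unrestricted, then the distribution $\lawX$ can be generated
along any ordering of the variables, and so does not determine $\G$.
\citet{PB} discovered that the ambiguity disappears when the noise variances are
required to be equal. Our aim is to prove their theorem with as few tools as
possible.

\subsection{Proofs of identifiability}\label{sec:known}

The original proof rests on four lemmata and a case analysis based on
$d$-separation. These lead to an edge that two candidate graphs orient
differently, and then to a conditional variance on which the two models
disagree. Three further routes have been found since.

(i) \citet{LB} show that the true coefficients are the unique minimizer of the
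expected sum of squared residuals over all acyclic models. That they are a
minimizer follows quickly from the inequality of arithmetic and geometric means;
see also \citet[Section~2.2]{CK}. Identifiability lies in the case of equality,
which needs an argument of its own.

(ii) \citet{GH} show that the sinks are the nodes with the smallest diagonal
entry in the inverse covariance matrix. They read off the equation of a sink
from that matrix, marginalize the sink out and repeat; see also
\citet[Lemmata~3 and~4]{CDW}.

(iii) \citet[Section~3]{CDW} show that the sources are the nodes of smallest
variance, and that conditioning on a source gives an equal variance model on
$p-1$ nodes. They apply induction to the smaller model and recover the remaining
coefficients by regression. \citet{Park} and \citet{GDA} extend this approach to
unequal variances and nonlinear functions, and it is the explanation given in
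the recent review by \citet{Ni}.

Routes (ii) and (iii) are the simplest known to us. Each has three parts:
characterizing an extreme node in terms of the distribution, showing that the
model class is preserved when this node is removed, and recovering the
coefficients that were removed with it. These parts are useful for building an
algorithm, but uniqueness can be proved without them. We compare the noise
variables of two models directly. One identity, equation~\eqref{eq:key} below,
then gives the equality of the noise variances, the coefficients and the graphs
together.

\subsection{Causal interpretation}

Solving \eqref{eq:sem} expresses each variable as $X_j=\sum_k a_{jk}N_k$. When
the model is read causally, $a_{jk}$ is the total effect of $X_k$ on $X_j$. Our
proof shows that two models with the same distribution have the same total
effects; the direct effects $\beta_{jk}$ then agree as well. It follows a causal
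ordering of only one of the two graphs. About the other graph it uses only that
no variable feeds back on itself, in the sense that $a_{jj}=1$.

\section{Identifiability by comparing noise variables}\label{sec:main}

We collect the coefficients in a matrix $B=(\beta_{jk})$, with $\beta_{jk}=0$
for $k\notin\PA_j$, so that \eqref{eq:sem} becomes $(I-B)\X=\N$. We call
$(\G,B,\sigma^2)$ an \emph{equal variance model} if $N_1,\ldots,N_p$ are
independent $\mathcal{N}(0,\sigma^2)$ variables with $\sigma^2>0$, and if
$\beta_{jk}\neq0$ whenever $k\in\PA_j$. Primes refer to a second model
throughout.

\begin{theorem}[\citealp{PB}]\label{thm:main}
If two equal variance models $(\G,B,\sigma^2)$ and $(\G',B',\sigma'^2)$ generate
the same distribution, then $\G=\G'$, $B=B'$ and $\sigma^2=\sigma'^2$. In other
words, the graph, all coefficients and the noise variance are determined by
$\lawX$.
\end{theorem}

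The complete proof is given in the Appendix.

\begin{remark}\label{rem:idea}
The proof comes down to Pythagoras' theorem. Let both models describe the same
vector $\X$, and go through the nodes in a causal order of the model with the
smaller noise variance, say $\sigma^2\le\sigma'^2$. If the noise variables agree
before node $j$, then subtracting the two expressions for $X_j$ gives
\[
N_j=N_j'+(\text{a linear combination of the } N_k' \text{ with } k\neq j).
\]
The two terms on the right are uncorrelated. Since
$\var(N_j)\le\var(N_j')$, the second term must vanish, and the noise variables
agree at node $j$, too.
\end{remark}

\begin{remark}\label{rem:faith}
Faithfulness is not assumed. Effects along different paths may cancel, since we
never need an off-diagonal total effect to be nonzero. The condition
$\beta_{jk}\neq0$ serves only to read off $\G$ from $B$. Conversely, given $\G$,
the $\beta_{jk}$ are the least squares coefficients of $X_j$ on $X_{\PA_j}$,
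because $N_j$ is uncorrelated with $X_{\PA_j}$ and $\cov(\X)$ is nonsingular.
\end{remark}

\begin{remark}\label{rem:scale}
The same proof covers two known generalizations \citep{PB,LB}. The noise
variances may be $\alpha_1\sigma^2,\ldots,\alpha_p\sigma^2$ for given positive
numbers $\alpha_j$. Moreover, the noise need not be Gaussian: it suffices that
each model has uncorrelated noise variables and that the two models generate the
same covariance matrix.
\end{remark}

\section{Nonlinear models without moment assumptions}\label{sec:ext}

The argument of Remark~\ref{rem:idea} also applies when there are no variances
to compare, as with Cauchy noise. This section is not needed for
Theorem~\ref{thm:main}. Consider the additive noise model
\begin{equation}\label{eq:anm}
X_j=f_j(X_{\PA_j})+N_j\qquad(j=1,\ldots,p),
\end{equation}
where the graph is acyclic, the $f_j$ are measurable, and the $N_j$ are
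independent with a common unknown distribution. For noise of finite variance,
such models are treated by \citet{Park} and \citet{GDA} by means of conditional
variances.

\begin{proposition}\label{prop:anm}
If two models of the form \eqref{eq:anm} both generate $\lawX$, then there is a
constant $c$ such that $f_j'(X_{\PA_j'})=f_j(X_{\PA_j})+c$ almost surely for all
$j$. If, in addition, the noise distributions have support $\R$ and every $f_j$
and $f_j'$ is continuous and depends on each of its arguments, then $\G=\G'$.
\end{proposition}

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:main}}

The idea of evaluating one variance under two competing models is due to
\citet{PB}. The expansion $\var(X_j)=\sigma^2(1+\sum_{k\neq j}a_{jk}^2)$ is used
by \citet[Lemma~1]{CDW}; applied to the second model, it is the case $j=1$ of
\eqref{eq:key}. Our induction over rows resembles the textbook proof that a
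Cholesky factor is unique, and \citet{LB} already approach the theorem through
permuted triangular factors. The step that we have not found in earlier proofs
is the subtraction \eqref{eq:diff}, which replaces all three parts described in
Section~\ref{sec:known}. No result from these papers is used.

\begin{proof}
By symmetry, assume that $\sigma^2\le\sigma'^2$. Number the nodes so that
parents precede their children in $\G$. Then $I-B$ is lower triangular with unit
diagonal, and so is $A=(I-B)^{-1}$. The same holds for $A'=(I-B')^{-1}$ under
some other numbering, so $A'$ has unit diagonal.

Let $\X=A\N$ be generated by the first model, and define $\N'=(I-B')\X$. Because
the second model also generates $\lawX$, the vector $\N'$ is distributed like
the noise of that model. Thus
\[
A\N=A'\N',\qquad \cov(\N')=\sigma'^2I.
\]

We show by induction on $j$ that $N_j=N_j'$ and that $A$ and $A'$ have the same
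$j$th row. Suppose that $N_k=N_k'$ for all $k<j$, which is vacuous for $j=1$.
Since $a_{jj}=a'_{jj}=1$ and $a_{jk}=0$ for $k>j$, the $j$th coordinate of
$A\N=A'\N'$ reads
\begin{equation}\label{eq:diff}
N_j=N_j'+\sum_{k\neq j}(a'_{jk}-a_{jk})N_k'.
\end{equation}
Taking variances gives
\begin{equation}\label{eq:key}
\sigma^2=\sigma'^2+\sigma'^2\sum_{k\neq j}(a'_{jk}-a_{jk})^2.
\end{equation}
As $0<\sigma^2\le\sigma'^2$, this forces $\sigma^2=\sigma'^2$ and
$a'_{jk}=a_{jk}$ for all $k$. Then $N_j=N_j'$ by \eqref{eq:diff}, which
completes the induction.

Hence $A=A'$ and therefore $B=B'$. The edges of the two graphs are the nonzero
entries of these matrices, so $\G=\G'$.
\end{proof}

For Remark~\ref{rem:scale}, observe that $\cov(\N')=(I-B')\cov(\X)(I-B')^T$
depends on $\lawX$ only through $\cov(\X)$. With the weights $\alpha_j$,
equation~\eqref{eq:key} becomes
$\alpha_j\sigma^2=\alpha_j\sigma'^2+\sigma'^2\sum_{k\neq j}\alpha_k(a'_{jk}-a_{jk})^2$,
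and has the same consequences.

\subsection*{Proof of Proposition~\ref{prop:anm}}

We repeat the induction with characteristic functions in place of variances. We
need the classical fact that a random variable $D$ is almost surely constant if
its characteristic function satisfies $|\varphi_D|=1$ near zero. Indeed, for an
independent copy $\tilde D$ and small $t$ we have
$E\cos\{t(D-\tilde D)\}=|\varphi_D(t)|^2=1$. Almost surely, then,
$D-\tilde D\in2\pi m\mathbb{Z}$ for all large integers $m$. So $D=\tilde D$, and
$D$ is independent of itself.

\begin{proof}
Let $\varphi$ and $\varphi'$ be the characteristic functions of the two noise
distributions. Number the nodes so that parents precede their children in $\G$,
let $\X$ be generated by the first model, and define
$N_j'=X_j-f_j'(X_{\PA_j'})$. As before, $\N'$ is distributed like the noise of
the second model. Put
\[
D_j=N_j-N_j'=f_j'(X_{\PA_j'})-f_j(X_{\PA_j}).
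\]
Since both graphs are acyclic, repeated substitution shows that
$f_j'(X_{\PA_j'})$ is a function of $(N_k')_{k\neq j}$ and that $f_j(X_{\PA_j})$
is a function of $(N_k)_{k<j}$. Suppose that $D_k$ is almost surely constant for
all $k<j$. Then $D_j$ is almost surely a function of $(N_k')_{k\neq j}$. It is
therefore independent of $N_j'$, and
\begin{equation}\label{eq:cf}
\varphi=\varphi'\,\varphi_{D_j}.
\end{equation}
The case $j=1$ gives $|\varphi|\le|\varphi'|$, and exchanging the roles of the
two models gives $|\varphi|=|\varphi'|$. Since $\varphi'$ does not vanish near
zero, \eqref{eq:cf} implies $|\varphi_{D_j}|=1$ there. By induction, every $D_j$
is almost surely constant. The constant does not depend on $j$, because
$\varphi_{D_j}=\varphi/\varphi'$ near zero. This proves the first claim.

Under the additional assumptions, the map from $\N$ to $\X$ is a homeomorphism
of $\R^p$, so $\X$ has support $\R^p$. By continuity,
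$f_j'(x_{\PA_j'})=f_j(x_{\PA_j})+c$ for all $x\in\R^p$. Both sides must depend
on the same coordinates of $x$, and hence $\PA_j'=\PA_j$.
\end{proof}

\end{document}
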